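# Equivocation formula and design criteria for convolutional codes of any rate with a-priori information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks which time-invariant binary convolutional encoders let a maximum a-posteriori decoder make full use of a-priori information. Source, a-priori information and channel may have memory, provided that together they are a stationary function of an i.i.d. sequence. Unless the channel is memoryless and symmetric, the code bits are scrambled by a known random sequence. We prove that the equivocation of every encoder is determined, up to $\varepsilon$, by the dimensions of its intersections with sparse codes. The sparsity needed depends on $\varepsilon$, on the number of streams and on the statistics, but not on the encoder or its memory. For every rate, this gives a necessary and sufficient condition for a sequence of codes to be optimal uniformly over processes of bounded order. On the Gaussian channel with noisy binary a-priori information, rate-$1/n$ encoders reach the Shannon limit in bit error probability if and only if the weight of their lightest input-output parity check tends to infinity. For fixed memoryless statistics and fixed accuracy, the equivocation can be computed in time polynomial in the encoder memory. Finally, we give a condition under which two separate encoders approach the whole Slepian–Wolf region.

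## I. Introduction

A channel decoder often knows something about the message before it looks at the channel output. The source may be redundant [2], or a correlated message may have arrived from another sensor. This a-priori information (API) is easily included in the metric of a trellis decoder. It is less clear how the encoder should be chosen, since the encoder usually does not know how reliable the API will be.

Abrardo [1] studied this question through the pairwise error probability. His bound depends on the weight $d$ of a codeword and on the weight $w$ of its information sequence, and it leads to the rule of maximizing the minimum of $d+\alpha w$ for some $\alpha>0$. It also shows that API makes the choice of encoder, and not only of code, important. A union bound, however, does not reach the Shannon limit. Systematic encoders, for instance, are subject to the stricter limit of Shamai and Verdú [3], however large their distances are.

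Results that do reach the Shannon limit mostly concern ensembles or special families. Random convolutional codes achieve capacity, both in the time-varying [4] and in the time-invariant case [5]. Random codes are universal for two correlated sources [6], and MacKay–Neal ensembles achieve capacity under maximum a-posteriori (MAP) decoding [7]. Among deterministic families, Reed–Muller codes achieve capacity on erasure and symmetric channels [8], [9], and the symmetric capacity on a class of finite-state channels [10]. Those proofs rely on large permutation groups, whereas a convolutional code in general has only the time shift.

Here we evaluate an arbitrary given encoder. Let $C$ be the space of its input-output pairs, and let $e(C)$ be the uncertainty per time step left at the decoder. We prove that

$$
e(C)\approx\max_{U\text{ sparse}}\big[e(U)-\dim U+\dim(U\cap C)\big],
$$

with an error that is uniform over all encoders with a given number of streams. A sparse code is one spanned by vectors with a bounded number of terms, at arbitrary delays. Thus an encoder can lose appreciably only by meeting a sparse code in too large a dimension. The formula holds for every rate, and for all sources and channels that are jointly stationary functions of an i.i.d. sequence.

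The guiding idea comes from Hochman's work on self-similar measures [11], [12]: convolution increases entropy except along saturated subspaces. On the real line this theory has recently led to an exact dimension formula [13], [14]. We also use the chain-rule method of the binary entropy-power inequality of Shamai and Wyner [15]. None of these theorems is needed below. Two steps make the argument independent of the encoder memory. First, the syndrome former is re-timed so that no direction of the syndrome is saturated. Second, we bound the number of separated sets of symbols that can affect one syndrome symbol.

Section II gives the model and the formula, and Section III proves it. Section IV derives the design criteria and the algorithm. Section V treats two correlated sources, and Section VI concludes.

## II. Equivocation evaluation

### A. System model

Logarithms are to base 2, $h$ is the binary entropy function, and $a^+=\max(a,0)$. Let $O=\mathbb F_2[[D]]$ and $K=\mathbb F_2((D))$. An encoder of rate $k/n$ is a matrix $G\in O^{k\times n}$. Rational entries give the finite-state encoders, recursive or not. Infinite memory is also allowed.

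The source emits $x_t\in\mathbb F_2^k$, and the receiver has API $\tilde x_t$. The pair $(x,\tilde x)$ is stationary. From time 0 on, the transmitter sends $c=xG+\sigma$, where $\sigma$ is an independent, uniform i.i.d. scrambling sequence known to the receiver. Then $c$ is uniform i.i.d. and independent of $(x,\tilde x)$. We regard it as part of a two-sided uniform i.i.d. sequence with channel output $z$, where $(c,z)$ is stationary and independent of $(x,\tilde x)$. On a memoryless symmetric channel, scrambling has no effect and can be omitted.

The equivocation of the encoder is

$$
e(G)=\lim_{T\to\infty}\frac1T H\big(x_{[0,T)}\mid \tilde x_{[0,T)},z_{[0,T)},\sigma_{[0,T)}\big).
$$

Let $H_x$ be the entropy rate of $x$ given $\tilde x$, and let $I$ be the information rate between $c$ and $z$, both per time step. The Shannon limit for uniform inputs is $e(G)\ge(H_x-I)^+$.

It is convenient to work with a general stationary process $(Z_t,\Theta_t)_{t\in\mathbb Z}$. Here $Z_t\in\mathbb F_2^N$ is unknown and $\Theta_t$ is an observed real vector. Put

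$$
\bar H=H(Z_0\mid Z_{<0},\Theta),\qquad Z^B=\sum_{t\in B}Z_tD^t ,
$$

for any $B\subset\mathbb Z$ that is bounded below. A *code* is a $K$-linear subspace $V\subset K^N$. Its syndrome entropy and its equivocation are

$$
s(V)=\lim_{T\to\infty}\frac1T H\big(Z^{[0,T)}\bmod (V+D^TO^N)\mid\Theta_{[0,T)}\big),\qquad e(V)=\bar H-s(V). \tag{1}
$$

The limit is shown to exist in Section II-B.

For an encoder, take $N=k+n$, $Z=(x,c)$, $\Theta=(\tilde x,z)$ and $C_G=\{(u,uG):u\in K^k\}$. The residue in (1) is then equivalent to $\sigma_{[0,T)}$. Hence

$$
e(G)=e(C_G),\qquad \bar H=H_x+n-I .
$$

We consider three classes of processes $(Z,\Theta)$.

- The process is *memoryless* if it is i.i.d.
- It has *order $q$* if $(Z_t,\Theta_t)=\varphi(\xi_{t+a}:a\in A)$, where $1\le|A|\le q$ and $\xi$ is i.i.d. with at most $q$ values. The span of $A$ is unrestricted.
- It is a *B-process* if $(Z_t,\Theta_t)=\varphi(\xi_{t+a}:a\in\mathbb Z)$ for a measurable $\varphi$ and any i.i.d. sequence $\xi$.

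The last class contains the other two. It includes irreducible aperiodic finite Markov sources and their noisy observations [16], Gaussian channels with finite intersymbol interference, and moving-average fading.

### B. Syndrome entropy

Fix $V$, let $Q=K^N/V$, and let $S^B$ be the image of $Z^B$ in $Q$. A *lattice* is the $O$-span of a basis of $Q$. The image $\Lambda_0$ of $O^N$ is a lattice. For lattices $\Lambda\subset\Lambda'$ and $p\ge0$, define

$$
\Delta_p(\Lambda,\Lambda')=H\big(S^{[-p,\infty)}\bmod\Lambda\ \big|\ S^{[-p,\infty)}\bmod\Lambda',\,Z_{<-p},\,\Theta\big).
$$

This is at most $\log[\Lambda':\Lambda]$. It is nondecreasing in $p$, because further conditioning on $Z_{-p}$ turns $\Delta_p$ into $\Delta_{p-1}$. Call the limit $\Delta(\Lambda,\Lambda')$.

By the chain rule, $\Delta$ is additive along chains of lattices. Stationarity gives $\Delta_p(\Lambda,\Lambda')=\Delta_{p-1}(D\Lambda,D\Lambda')$, so $\Delta$ is unchanged when both lattices are multiplied by $D$. It also gives

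$$
H\big(S^{[0,T)}\bmod D^T\Lambda_0\mid Z_{<0},\Theta\big)=\sum_{p=0}^{T-1}\Delta_p(D\Lambda_0,\Lambda_0). \tag{2}
$$

The chain rule and martingale convergence show that $H(Z^{[0,T)}\mid\Theta_{[0,T)})=T\bar H+o(T)$, while $H(Z^{[0,T)}\mid Z_{<0},\Theta)=T\bar H$. So for any function of $Z^{[0,T)}$, the entropies under these two conditionings differ by $o(T)$. By (2), the limit in (1) exists and equals $\Delta(D\Lambda_0,\Lambda_0)$.

For $\Lambda\subset\Lambda'$, we may split $\Delta(D\Lambda,\Lambda')$ either at $\Lambda$ or at $D\Lambda'$. This shows that $\Delta(D\Lambda,\Lambda)=\Delta(D\Lambda',\Lambda')$. Any two lattices lie in a common one, and therefore

$$
s(V)=\Delta(D\Lambda,\Lambda)\quad\text{for every lattice }\Lambda. \tag{3}
$$

The residue in (1) ranges over a group of order $2^{T(N-\dim V)}$. Consequently $e(0)=0$, $e(K^N)=\bar H$, and

$$
0\le e(V')-e(V)\le\dim V'-\dim V\qquad(V\subset V'). \tag{4}
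$$

### C. The formula

For any codes $C$ and $U$, (4) gives

$$
e(C)\ \ge\ e(U\cap C)\ \ge\ e(U)-\dim U+\dim(U\cap C). \tag{5}
$$

The choices $U=0$ and $U=K^N$ give the Shannon limit.

The *weight* of a vector of Laurent polynomials is its total number of nonzero terms. A code is *$\tau$-sparse* if it has a basis of vectors of weight at most $\tau$. Our main result is that sparse codes make (5) almost tight.

**Theorem 1.** *Let $(Z,\Theta)$ be a B-process and let $\varepsilon>0$. There is $\tau$ such that every code $C\subset K^N$ satisfies*

$$
0\le e(C)-\max_{U\ \tau\text{-sparse}}\big[e(U)-\dim U+\dim(U\cap C)\big]\le\varepsilon, \tag{6}
$$

*where the maximum is understood as a supremum. For memoryless processes, $\tau$ depends only on $N$ and $\varepsilon$. For processes of order $q$, it depends only on $N$, $q$ and $\varepsilon$.*

The left inequality is (5). The next section proves the right one.

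## III. Derivation of the upper bound

### A. Choice of the syndrome former

Choosing a lattice amounts to choosing a parity-check matrix together with the timing of its rows. We look for a choice under which every direction of the current syndrome symbol is partly predictable.

**Lemma 1.** *Let $(Z,\Theta)$ be stationary, $V\ne K^N$ and $0<\kappa<1$. At least one of the following holds.*

*(i) There is $V'\supset V$ with $\dim V'=\dim V+1$ and $e(V')-e(V)\ge1-2\kappa N$.*

*(ii) There is a lattice $\Lambda\subset K^N/V$ such that $\Delta(\Lambda,\Lambda')\le1-\kappa$ for every lattice $\Lambda'\supset\Lambda$ of index 2.*

*Proof.* Suppose that (ii) fails. Starting from $\Lambda_0$, we obtain a chain $\Lambda_0\subset\Lambda_1\subset\cdots$ in which every step has index 2 and $\Delta>1-\kappa$.

Call $\log[\Lambda':\Lambda]-\Delta(\Lambda,\Lambda')$ the deficiency of a pair. It is nonnegative and additive along chains. The pair $(\Lambda_0,\Lambda_{Na})$ has deficiency at most $\kappa Na$.

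For $v\in\Lambda_0\setminus D\Lambda_0$, put

$$
M_b=\Lambda_0+OD^{-b}v\quad(b\ge0),\qquad \gamma_b(v)=\Delta(M_{b-1},M_b)\quad(b\ge1).
$$

In a basis of $\Lambda_0$ that begins with $v$, we have $M_b=D^{-b}O\oplus O^{m-1}$, where $m=\dim Q$. Hence $DM_{b+1}\cap M_{b-1}=DM_b$ and $DM_{b+1}\subset M_b$. Given the residue modulo $DM_{b+1}$, the residues modulo $DM_b$ and modulo $M_{b-1}$ therefore determine each other. Since conditioning reduces entropy,

$$
\gamma_{b+1}(v)=\Delta(DM_b,DM_{b+1})\le\gamma_b(v).
$$

Now fix $a\ge 2$. The index of $\Lambda_0$ in $\Lambda_{Na}$ is $2^{Na}>2^{m(a-1)}$, so $\Lambda_{Na}$ is not contained in $D^{1-a}\Lambda_0$. It thus contains $D^{-a}v$ for some $v\in\Lambda_0\setminus D\Lambda_0$. For this $v$ we have $M_a\subset\Lambda_{Na}$, and so

$$
\sum_{b=1}^a\big(1-\gamma_b(v)\big)\le\kappa Na .
$$

By monotonicity, $\gamma_b(v)\ge1-2\kappa N$ for $b\le a/2$.

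The set $\Lambda_0\setminus D\Lambda_0$ is compact, and $\gamma_b(v)$ depends only on $v\bmod D^b\Lambda_0$. Letting $a\to\infty$, we obtain a single $v$ with $\gamma_b(v)\ge1-2\kappa N$ for all $b$. Let $V'$ be the preimage of $Kv$ in $K^N$. By (3),

$$
s(V)=\gamma_{b+1}(v)+\Delta(DM_{b+1},M_b)\ge1-2\kappa N+\Delta_b(DM_{b+1},M_b).
$$

The variable $S^{[-b,\infty)}$ lies in $D^{-b}\Lambda_0$. On that lattice, congruence modulo $M_b$ is the same as congruence modulo $\Lambda_0+Kv$. Likewise, congruence modulo $DM_{b+1}$ is the same as congruence modulo $D\Lambda_0+Kv$. So the last term equals $\Delta_b(D\Lambda_0,\Lambda_0)$ computed for the code $V'$, and it tends to $s(V')$ as $b\to\infty$. This proves (i). ∎

### B. Contributions of separated sets

In this subsection and the next, the process has order $q$ or is memoryless. In the memoryless case we take $A=\{0\}$ and $\xi_t=(Z_t,\Theta_t)$.

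For a finite set $B$ of times, put

$$
\partial B=(B+A)\cap(B^c+A),\qquad B^\circ=(B+A)\setminus\partial B,\qquad Y_B=(\Theta_B,\xi_{\partial B}).
$$

In the memoryless case $\partial B$ is empty. Call $B_1,\dots,B_M$ *separated* if the sets $B_r+A$ are pairwise disjoint. The pairs $(Z^{B_r},Y_{B_r})$ are then independent.

The variables $\xi$ indexed by $B_r^\circ$ affect only the times in $B_r$. This gives the following property.

**(P)** Condition on all $\Theta_{B_r}$ and on $\xi$ outside $\bigcup_rB_r^\circ$. Then all of $\Theta$ is known, and so is $Z_t$ for $t\notin\bigcup_rB_r$. The $Z^{B_r}$ are conditionally independent, and each has its conditional law given $Y_{B_r}$.

We also need a standard estimate. Let $(\beta_r,Y_r)$ be independent pairs with $\beta_r\in\mathbb F_2$, and put $\mu_r=\mathbb E[(-1)^{\beta_r}\mid Y_r]$. The bounds $4p(1-p)\le h(p)\le2\sqrt{p(1-p)}$ and Jensen's inequality give

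$$
1-\prod_r\mathbb E\mu_r^2\ \le\ H\Big(\sum_r\beta_r\ \Big|\ (Y_r)_r\Big)\ \le\ \Big(1-\prod_r\mathbb E\mu_r^2\Big)^{1/2}. \tag{7}
$$

Suppose now that $V$ and $\Lambda$ satisfy Lemma 1(ii). Choose coordinates $Q=K^m$ in which $\Lambda=DO^m$, and write $S=\sum_iS_iD^i$ with $S_i\in\mathbb F_2^m$. For $S=S^{[-p,\infty)}$ and every nonzero $u\in\mathbb F_2^m$, equation (3) and Lemma 1(ii) give

$$
H(S_0\mid S_{<0},Z_{<-p},\Theta)\le s(V),\qquad H(S_0\mid S_0\bmod u,\,S_{<0},Z_{<-p},\Theta)\le1-\kappa. \tag{8}
$$

Define the contribution of a finite set $B$ to syndrome symbol 0 as

$$
f(B)=H(S^B_0\mid S^B_{<0},Y_B).
$$

**Lemma 2.** *We have $f(B)\le s(V)$ for every finite $B$. If $B_1,\dots,B_M$ are separated and $f(B_r)\ge\eta$ for all $r$, then $M\le8^N\eta^{-2}\ln(1/\kappa)$.*

*Proof.* Choose $p$ so that the sets involved lie in $[-p,\infty)$. Adding the conditioning of (P) for the set $B$ to the first entropy in (8) turns it into $f(B)$. This proves the first claim.

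For any random $W\in\mathbb F_2^m$ with law $\pi$,

$$
\sum_{u\ne0}H(W\mid W\bmod u)=\sum_a\pi_a\sum_{u\ne0}\log\Big(1+\frac{\pi_{a+u}}{\pi_a}\Big)\ge\sum_a\pi_a\log\frac1{\pi_a}=H(W),
$$

where $a$ runs over the support of $\pi$. Apply this conditionally to $W_r=S_0^{B_r}$. For each $r$ there is $u_r\ne0$ with

$$
H(W_r\mid W_r\bmod u_r,\ S^{B_r}_{<0},Y_{B_r})\ge\eta2^{-N}.
$$

Some $M'\ge2^{-N}M$ of the sets share the same vector $u$. Keep only those.

Choose a linear form $\beta$ with $\beta(u)=1$. Put $\beta_r=\beta(W_r)$ and $Y_r=(W_r\bmod u,S_{<0}^{B_r},Y_{B_r})$. These pairs are independent. The upper bound in (7), applied to a single pair, gives $\mathbb E\mu_r^2\le1-\eta^24^{-N}$.

In the second entropy of (8), add the conditioning of (P) and all the $Y_r$. Together they determine $S_{<0}$ and $S_0\bmod u$, and the only unknown part of $S_0$ is $\sum_r\beta_r$. By (P) and the lower bound in (7),

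$$
1-\kappa\ge1-(1-\eta^24^{-N})^{M'}.
$$

Hence $M'\le4^N\eta^{-2}\ln(1/\kappa)$. ∎

### C. Construction of the sparse code

We first show that uncertainty inside a finite set of times gives a lower bound on the equivocation.

**Lemma 3.** *For every code $U$ and every finite $F\subset\mathbb Z$,*

$$
|F|\,e(U)\ge H(Z^F\mid Z^F\bmod U,\,Y_F).
$$

*Proof.* By stationarity, the quantity $e^*=H(Z_t\mid Z^{[t,\infty)}\bmod U,\,Z_{<t},\Theta)$ does not depend on $t$. By (2), $e(U)$ is the limit of

$$
\frac1TH\big(Z^{[0,T)}\mid Z^{[0,\infty)}\bmod(U+D^TO^N),\,Z_{<0},\Theta\big).
$$

Expand this entropy by the chain rule, and refine the residue to the residue modulo $U$. Each term becomes $e^*$, so $e(U)\ge e^*$.

For $t\in F$, adding the conditioning of (P) for the set $F$ gives

$$
e^*\ge H\big(Z_t\mid Z^{F\cap(-\infty,t)},\,Z^F\bmod U,\,Y_F\big).
$$

Summing over $t\in F$ proves the lemma. ∎

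*Proof of Theorem 1 for memoryless processes and processes of order $q$.* Assume $\varepsilon<1$, and put

$$
\kappa=\frac{\varepsilon}{4N^2},\qquad \eta=\frac{\varepsilon}{2(2N+q\log q)}.
$$

In the memoryless case, omit the term $q\log q$ here and below.

*Step 1: remove the saturated directions.* Start from $V=C$, and replace $V$ by $V'$ as long as Lemma 1(i) applies. At the end $V\supset C$ and

$$
e(C)\le e(V)-\dim V+\dim C+\varepsilon/2. \tag{9}
$$

If $V=K^N$, take $U=K^N$, which is 1-sparse, and the proof is complete. Otherwise Lemma 1(ii) holds, and Lemma 2 is available.

*Step 2: choose a set of times.* Every finite $E\subset\mathbb Z$ containing 0 admits a nonempty finite $F$ with

$$
|F+E|\le(1+\eta)|F|, \tag{10}
$$

where $|F|$ is bounded in terms of $|E|$ and $\eta$. This is the usual Følner argument. The $r$-fold sumset of $E$ has at most $(r+1)^{|E|}$ elements, so it can grow by a factor $1+\eta$ at each step only for a bounded number of steps.

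We build a list of separated sets, each with $f\ge\eta$, starting from the empty list. Let $J$ be the union of the current list, and choose $F$ satisfying (10) for

$$
E=(A-A)-(J\cup\{0\}).
$$

If some translate $F-i$ is separated from $J$ and has $f(F-i)\ge\eta$, append it to the list and repeat with a new $F$. Otherwise stop.

By Lemma 2 the procedure stops after a bounded number of rounds. So the final $F$ has size at most some $r_0$ that depends only on $N$, $q$ and $\varepsilon$. A translate $F-i$ that is not separated from $J$ has $i\in F+E$. Thus the final $F$ satisfies

$$
f(F-i)<\eta\qquad\text{for all }i\notin F+E. \tag{11}
$$

*Step 3: bound the entropy of its syndrome.* By the chain rule and stationarity,

$$
H(S^F\mid Y_F)=\sum_{i\in\mathbb Z}f(F-i).
$$

At most $N|F|$ terms of this sum are nonzero. To see this, let $L_i$ be the space of binary vectors supported on $F$ whose syndrome vanishes before time $i$. The $L_i$ form a decreasing chain in a space of dimension $N|F|$ over $\mathbb F_2$. Whenever $L_i=L_{i+1}$, the symbol $S_i^F$ is a function of $S^F_{<i}$.

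Use Lemma 2 for $i\in F+E$ and (11) for the remaining terms. Since $s(V)\le N$,

$$
H(S^F\mid Y_F)\le(1+\eta)|F|\,s(V)+\eta N|F|\le|F|\big(s(V)+2\eta N\big).
$$

Every index in $\partial F$ has the form $t+a$ with $a\in A$ and $t\in(F+E)\setminus F$. Hence $|\partial F|\le\eta q|F|$, and

$$
H(Z^F\mid Y_F)\ge H(Z^F\mid\Theta_F)-H(\xi_{\partial F})\ge|F|\big(\bar H-\eta q\log q\big).
$$

Subtracting the two bounds gives

$$
H(Z^F\mid S^F,Y_F)\ge|F|\big(e(V)-\varepsilon/2\big). \tag{12}
$$

*Step 4: take the span.* Let $U$ be the $K$-span of the vectors of $V$ that are supported on $F$. It is $Nr_0$-sparse, and $U+C\subset V$. The variables $S^F$ and $Z^F\bmod U$ determine each other. So Lemma 3 and (12) give $e(U)\ge e(V)-\varepsilon/2$. With (9),

$$
e(C)\le e(U)-\dim(U+C)+\dim C+\varepsilon=e(U)-\dim U+\dim(U\cap C)+\varepsilon.\qquad∎
$$

### D. General B-processes

It remains to approximate a B-process by a process of finite order, so that $s(V)$ changes little, uniformly in $V$. The same then holds for $e(V)=s(0)-s(V)$, and (6) follows.

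First replace $\Theta_t$ by a finite quantization $\hat\Theta_t$. By martingale convergence, a fine enough quantization increases $\bar H$ by at most a given $\delta>0$. The conditional entropy of any function of $Z^{[0,T)}$ then increases by at most

$$
I\big(Z^{[0,T)};\Theta_{[0,T)}\mid\hat\Theta_{[0,T)}\big)\le\delta T+o(T).
$$

Next, $(Z_0,\hat\Theta_0)$ takes finitely many values. It therefore agrees, with probability arbitrarily close to one, with a function of finitely many quantized variables $\xi_a$. The shifts of that function form a process $(Z',\Theta')$ of finite order.

Let $R_t$ record $Z_t-Z'_t$, together with the pair $(\hat\Theta_t,\Theta'_t)$ when its two entries differ. We may arrange that $H(R_t)\le\delta$. The residue in (1) is linear in $Z$. So, once we also condition on $R_{[0,T)}$, the entropies in (1) for the two processes are equal. Without this conditioning they differ by at most $\delta T$.

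Altogether $s(V)$ changes by at most $2\delta$ for every $V$. This completes the proof of Theorem 1. ∎

## IV. Coded communication schemes

### A. Codes of arbitrary rate

For a code $C$ of dimension $k$, define its *loss* as $e(C)-(\bar H-N+k)^+$. It is nonnegative by (5). For an encoder, it is the excess of $e(G)$ over the Shannon limit $(H_x-I)^+$.

Call $C$ *$\tau$-generic* if every $\tau$-sparse $U$ satisfies $U\cap C=0$ or $U+C=K^N$.

**Theorem 2.** *For a sequence of $k$-dimensional codes $C_j\subset K^N$, the following are equivalent.*

*(a) For every $\tau$, the code $C_j$ is $\tau$-generic for all large $j$.*

*(b) For every $q$, the loss of $C_j$ tends to zero uniformly over all processes $(Z,\Theta)$ of order $q$.*

*If these hold, the loss tends to zero for every B-process, and uniformly over all memoryless processes.*

In (b) the $N$ streams may be dependent in any way.

*Proof.* If $U\cap C=0$, the bracket in (6) is at most 0 by (4). If $U+C=K^N$, it equals $e(U)-N+k\le\bar H-N+k$. So Theorem 1 shows that (a) implies (b) and the last statement.

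Conversely, let $U$ be $\tau$-sparse with $U\cap C\ne0$ and $U+C\ne K^N$. Produce $Z$ by filtering $\dim U$ independent uniform binary sequences through a sparse basis of $U$, and let $\Theta$ be constant. This process has order $\max(N\tau,2^N)$.

Its entropy rate is $\bar H=\dim U$. Indeed, by Cramer's rule a finite filter applied to $Z$ returns the input sequences multiplied by a nonzero polynomial, and these are again uniform i.i.d. A polynomial parity-check matrix of $U$ annihilates $Z$, so $s(U)=0$ by (3). Now (5) gives

$$
e(C)\ge\dim(U\cap C)\ge(\dim U-N+k)^++1 .
$$

The loss is at least one bit per step, so (b) fails whenever (a) does. ∎

Generic encoders exist for every rate. Consider the series

$$
\psi_i=\sum_{r\ge0}D^{(2i-1)2^r},\qquad\text{which satisfy}\quad \psi_i^2+\psi_i=D^{2i-1}. \tag{13}
$$

No nonempty sum of the monomials $D^{2i-1}$ has the form $y^2+y$ with $y\in\mathbb F_2(D)$, because its degree is odd. By Artin–Schreier theory [17, Ch. VI], the squarefree monomials in the $\psi_i$ are linearly independent over $\mathbb F_2(D)$.

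Fill $G$ with $kn$ distinct series $\psi_i$. The maximal minors of $[\,\mathrm{Id}\ \ G\,]$ are then linearly independent over $\mathbb F_2(D)$. By Laplace expansion, $C_G$ is complementary to every $n$-dimensional code with a polynomial basis. Every sparse code contains such a code or is contained in one. So $C_G$ is $\tau$-generic for all $\tau$, and its loss is zero for every B-process.

The left side of (2) depends only on $G\bmod D^T$ and is at most $Ts(C_G)$. Hence the finite-state truncations of this $G$ also have vanishing loss.

### B. Rate-$1/n$ encoders

We need one fact about sparse codes:

$$
\text{the parity checks of a }\tau\text{-sparse code are spanned by checks of weight at most }\tau^{N-1}. \tag{14}
$$

To prove it, complete a sparse basis to a basis of $K^N$ with unit vectors, and take the cofactor vectors of the added rows. Each of their terms arises by choosing one term from each of the other $N-1$ rows.

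For $G=(g_1,\dots,g_n)$, define the *check distance* $d^\perp(G)$ as the least weight of a nonzero polynomial vector $(a,b_1,\dots,b_n)$ with

$$
a+b_1g_1+\cdots+b_ng_n=0 .
$$

It is infinite if there is no such vector. Thus $d^\perp(G)$ is the weight of the lightest parity check on the input and output bits together.

Consider now the model of [1]. The source is uniform i.i.d., and each API bit is correct independently with probability $\rho$. The code bits are sent antipodally over the additive white Gaussian noise channel. Then $H_x=h(\rho)$, and $I$ is $n$ times the binary-input capacity. Let $P_b(G)$ be the upper limit, as $T\to\infty$, of the average information-bit error probability under bitwise MAP decoding.

**Theorem 3.** *Fix $n\ge1$ and $1/2<\rho<1$. For a sequence of rate-$1/n$ encoders $G_j$, the following are equivalent.*

*(a) $d^\perp(G_j)\to\infty$.*

*(b) $P_b(G_j)\to0$ at every signal-to-noise ratio for which $I>h(\rho)$.*

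*Moreover, (a) implies $e(G_j)\to(H_x-I)^+$ in every model of Section II-A that is a B-process.*

*Proof.* The code $C_G$ is a line. If $d^\perp(G)>\tau^n$, then by (14) no proper $\tau$-sparse code contains it, so it is $\tau$-generic. The last statement therefore follows from Theorem 2.

To deduce (b), we use a standard erasure argument (see, e.g., [7, Lemma 7]). Erase each API bit independently with probability $\delta>0$, where $(1-\delta)h(\rho)+\delta<I$. The equivocation $e_\delta(G_j)$ of the degraded system tends to zero.

Let $\Omega_t$ denote all the original observations except $\tilde x_t$. Restore the erased bits one at a time. Restoring $\tilde x_t$ reduces the entropy of $x$ by at least $H(\tilde x_t\mid\Omega_t)-h(\rho)=I(x_t;\tilde x_t\mid\Omega_t)$. By concavity of mutual information in the input law, this is at least $2(1-h(\rho))$ times the error probability of the MAP estimate of $x_t$ from $\Omega_t$. Hence

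$$
P_b(G_j)\le\frac{e_\delta(G_j)}{2\delta(1-h(\rho))}\to0 .
$$

Conversely, suppose that $d^\perp(G)\le W$. Let $U\supset C_G$ be the hyperplane defined by a lightest check. Each syndrome bit of $U$ is a sum of at most $W$ bits of $Z$, which are independent and independently observed.

Let $\theta>0$ be the smaller of the two values of $\mathbb E\mu^2$ in (7), one for the API and one for the channel at the signal-to-noise ratio where $I=h(\rho)$. At that ratio and above it, (3) and (7) give $s(U)\le1-\theta^W/2$. By (5),

$$
e(G)\ge h(\rho)-I+\theta^W/2 .
$$

By Fano's inequality, $h(P_b(G))\ge\theta^W/4$ whenever $h(\rho)<I\le h(\rho)+\theta^W/4$. So (b) fails if the check distance stays bounded along a subsequence. ∎

This settles the role of the design rule of [1] at the Shannon limit. An input $u$ of weight $w$ whose codeword has weight $d$ gives the check $(ug_1,u,0,\dots,0)$. Therefore

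$$
d^\perp(G)\le\min(d+w),
$$

with equality for $n=1$. So a diverging minimum of $d+\alpha w$ is always necessary, and it is sufficient for $n=1$. For $n\ge2$ it is not sufficient, since a systematic encoder has $d^\perp\le2$ whatever its distances.

The B-process assumption cannot be weakened to ergodicity. Take $n=1$ and an encoder $g(D^2)$, whose check distance equals that of $g$. Let the source be uniform at every second time and zero at the other times, with a random phase and no API. On an erasure channel with erasure probability $1/4$ we have $I=3/4>H_x=1/2$. Yet half of the channel uses are wasted, and the equivocation is at least $1/8$.

### C. Evaluation without the trellis

A trellis has a number of states that is exponential in the encoder memory. The proof of Theorem 1 avoids it.

**Theorem 4.** *Fix a memoryless process $(Z,\Theta)$ and $\varepsilon>0$. There is an algorithm which, given a polynomial basis of degree at most $\nu$ for a code $C$, computes $e(C)$ within $2\varepsilon$ in time polynomial in $\nu$.*

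*Proof.* Consider $1\le r\le r_0$, a binary subspace $L\subset(\mathbb F_2^N)^r$, and integers $t_1<\dots<t_r$. Let $U$ be the span of the vectors $\sum_ju_jD^{t_j}$ with $u\in L$. Assign to this choice the value

$$
\frac1rH\big(Z_{[0,r)}\mid Z_{[0,r)}\bmod L,\ \Theta_{[0,r)}\big)-\dim(U+C)+\dim C .
$$

By Lemma 3 and (5), every value is at most $e(C)$. By (9) and (12), some value is at least $e(C)-\varepsilon$; when $V=K^N$, take $r=1$ and $L=\mathbb F_2^N$. The entropy term does not depend on $C$ or on the $t_j$. It takes finitely many values, which can be stored with accuracy $\varepsilon$.

It remains to bound the $t_j$. Each minor of the matrix generating $U+C$ is a sum of monomials $D^{\lambda(t)+b}$. Here $\lambda$ is a linear form with integer coefficients in $[0,N]$, and $0\le b\le N\nu$. Given $t$, form the system consisting of all equalities that hold between these exponents, together with the inequalities $t_j+1\le t_{j+1}$. Under any integer solution, the minors that vanished still vanish, so the value does not decrease.

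By [18], a system of integer linear equalities and inequalities in $r$ unknowns that has an integer solution has one whose entries are bounded by $r+1$ times the largest absolute minor of its augmented matrix. Here that bound is $O(\nu+1)$. So it suffices to examine $O((\nu+1)^{r_0})$ choices, each of which needs one rank computation over $\mathbb F_2(D)$. ∎

## V. Case study: two correlated sources encoded at separate nodes

We return to the sensor scenario of [1]. Two nodes observe binary sources $x$ and $y$. They use rate-$1/n$ encoders $G$ and $G'$, with independent scrambling, over independent channels with information rates $I_1$ and $I_2$. We assume that $(x,y)$, $(c,z)$ and $(c',z')$ are independent B-processes. The receiver decodes both sources jointly.

Put $g=(1,G)$ and $g'=(1,G')$. The joint equivocation is $e(C)$, where

$$
N=2n+2,\qquad Z=(x,c,y,c'),\qquad\Theta=(z,z'),\qquad C=Kg\oplus Kg' .
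$$

Write $H(x,y)$, $H(x|y)$ and $H(y|x)$ for the source entropy rates, and put

$$
e_{\rm SW}=\max\{0,\ H(x|y)-I_1,\ H(y|x)-I_2,\ H(x,y)-I_1-I_2\}.
$$

This vanishes exactly on the Slepian–Wolf region. Let $d^\perp(G,G')$ be the least weight of a nonzero polynomial relation $\sum_{i,j=0}^na_{ij}g_ig'_j=0$, where $g_0=g'_0=1$.

**Theorem 5.** *Every pair of encoders has $e(C)\ge e_{\rm SW}$. For every $\varepsilon>0$ there is $W$ such that $d^\perp(G,G')>W$ implies $e(C)\le e_{\rm SW}+\varepsilon$. For memoryless sources and channels, $W$ depends only on $n$ and $\varepsilon$.*

*Proof.* We have $\bar H=H(x,y)+2n-I_1-I_2$. Let $U_1=K^{n+1}\oplus0$ and $U_2=0\oplus K^{n+1}$. The choices $U=0,U_1,U_2,K^N$ in (5) give the four terms of $e_{\rm SW}$.

For the upper bound, take $\tau$ from Theorem 1 and $W=2\tau^{2N}$. Let $U$ be $\tau$-sparse, and use a basis of checks $(a,a')$ given by (14). For such a check, the hypothesis shows that $a\cdot g=0$ forces $a=0$, and that $a'\cdot g'=0$ forces $a'=0$. We bound the bracket in (6) in four cases.

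1. If $U\cap C=0$, the bracket is at most 0.

2. If $C\subset U$, every check is zero. So $U=K^N$, and the bracket is $H(x,y)-I_1-I_2$.

3. If $U\cap C$ is spanned by $(g,0)$, every check has $a=0$, so $U\supset U_1$. By (4), the bracket is at most $e(U_1)-n=H(x|y)-I_1$. The case of $(0,g')$ is symmetric.

4. Otherwise $U\cap C$ is spanned by $(g,\lambda g')$ with $\lambda\ne0$. Each basis check satisfies $a\cdot g=\lambda\,a'\cdot g'$, so both of its halves are nonzero. Two basis checks $(a,a')$ and $(b,b')$ would give
$$
(a\cdot g)(b'\cdot g')=(b\cdot g)(a'\cdot g').
$$
This is a relation of weight at most $W$, so $a\otimes b'=b\otimes a'$. The two checks would then be proportional, which is impossible. Hence $\dim U\ge N-1$, and the bracket is at most $\bar H-N+2=H(x,y)-I_1-I_2$. ∎

Using $2n$ distinct series from (13) gives $d^\perp(G,G')=\infty$.

For memoryless sources, the bound $W$ depends neither on the correlation nor on the signal-to-noise ratios. Under block fading known at the receiver, one pair of encoders is therefore within $\varepsilon$ of $e_{\rm SW}$ for all fading realizations at once. The stronger link compensates for the weaker one over the whole Slepian–Wolf region, without feedback or cooperation between the nodes.

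## VI. Conclusions

For B-processes, the equivocation of a time-invariant convolutional code of any rate is governed by its intersections with sparse codes. This characterizes the sequences of codes that are optimal uniformly over processes of bounded order. For rate-$1/n$ encoders with noisy binary API on the Gaussian channel, the quantity that decides whether the Shannon limit is reached is the weight of the lightest input-output parity check.

The results concern MAP decoding with known statistics. They provide no efficient decoder, and they do not cover the misestimated reliability also studied in [1]. The bound on $\tau$ given by the proof is of tower type in $1/\varepsilon$, so it says little about short constraint lengths, and the algorithm of Theorem 4 is not practical. The converse in Theorem 3 forces the check distance to grow only like $\log(1/\varepsilon)$. The true dependence remains open.
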